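\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

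\title{The price of dimension in minimum-action bounds\\ for neural stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transition density of a uniformly elliptic diffusion can be bounded above and below by multiples of $e^{-cI}$, where $I$ is the minimum action of a deterministic control problem. Veeravalli and Raginsky base their analysis of neural stochastic differential equations on these bounds, and state them with constants polynomial in the dimension $d$. We determine how the best prefactors actually grow. We fix the time horizon, the Lipschitz constants of the drift and of the diffusion matrix (in spectral norm), and ellipticity bounds with ratio $\kappa>1$. The logarithm of the best prefactor in the upper bound is then $\frac12(1-\kappa^{-1})d\log d+O(d)$ for $c<1/\kappa$, and jumps to $\Theta(d^2)$ for $1/\kappa<c<1$. In the lower bound it is $-\frac12(\kappa-1)d\log d+O(d)$ for $c>\kappa$, and $-\Theta(d^2)$ for $1<c<\kappa$. Thus polynomial constants are impossible, and the minimum action gives the log-density to leading order, uniformly over this class, only when it is much larger than $d^2$. The extremal examples are smooth and driftless. The main one has a winding channel that the diffusion can follow cheaply, while a controlled trajectory cannot.
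\end{abstract}

\section{Introduction}

A neural stochastic differential equation (SDE) maps an input $x\in\Reals^d$ to an output by running a diffusion $\mathrm{d}X_t=f(X_t)\dif t+g(X_t)\dif W_t$ from $X_0=x$ and averaging a linear readout:
\begin{align}\label{eq:F}
F(x)=\Exp\langle\alpha,X_T\rangle=\int_{\Reals^d}\langle\alpha,y\rangle\,p_T(x,y)\dif y .
\end{align}
\citet{VR} proposed to study such functions through control theory. Let $I_T(x,y)$ be the least energy $\frac12\int_0^T|u|^2\dif t$ with which the system $\dot x=f(x)+g(x)u$ can be steered from $x$ to $y$. Their starting point is the estimate of \citet{Sheu},
\begin{align}\label{eq:Sheu}
k_1e^{-c_1I_T(x,y)}\le\sqrt{(2\pi T)^d\det a(y)}\;p_T(x,y)\le k_2e^{-c_2I_T(x,y)},\qquad a:=gg^\tp ,
\end{align}
for Lipschitz and uniformly elliptic coefficients. They prefer it to the classical Gaussian bounds for two reasons. The exponent reflects the nonlinear structure of the model, and the constants, as stated in their Theorem~2.1, are polynomial in $d$. The constant $k_2$ multiplies their bound on the error of approximating $F$ by finite sums.

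Much is known about such estimates in a fixed dimension. The minimum action governs the small-time and small-noise limits \citep{Varadhan,FW}. For operators in divergence form, the bounds of \citet{Aronson} were refined to nearly optimal exponents by \citet{Davies} and \citet{NS}. For It\^o diffusions with unbounded drift, Gaussian bounds centered on the flow of $f$ are due to \citet{DM} and \citet{MPZ}, with constants that depend on $d$ in an unspecified way. It is also known that, over long times, a homogenized metric can take the place of the Riemannian one \citep{Norris}. We know of no earlier work that determines the growth in $d$ of the best constants in \eqref{eq:Sheu}.

In this paper we determine that growth for all fixed values of $c_1$ and $c_2$ except the thresholds between regimes. Let $\kappa>1$ be the ellipticity ratio, and keep the horizon, the ellipticity bounds and the Lipschitz constants fixed. Our first finding is that $k_2$ and $1/k_1$ grow at least like $d^{\Theta(d)}$, whatever the exponents, and we identify the coefficient of $d\log d$ in their logarithms. The polynomial dependence stated by \citet{VR} therefore fails, although the estimate in each fixed dimension is unaffected. Our second finding is a phase transition. A prefactor of this size suffices for $c_2<1/\kappa$ and for $c_1>\kappa$. In that range, the exponents are no stronger than those obtained by replacing $a$ with its ellipticity bounds. For any $c_2>1/\kappa$ or $c_1<\kappa$, the price rises to at least $e^{\Theta(d^2)}$. At that price, both exponents can be brought arbitrarily close to $1$.

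The scale $d^2$ has a control-theoretic meaning: it is the order of the energy with which a controlled trajectory can track the diffusion to within a constant distance. We prove the positive results by designing such a tracking feedback. For the negative results, we use the fact that the second-order term in It\^o's formula can move a Lipschitz function of the state at a speed of order $d$. This motion costs the diffusion nothing and is invisible to the control system.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $|v|_A^2:=\langle v,Av\rangle$. The flow of $\dot x=f(x)$ is $\varphi_t$. The constant $C$ may change from line to line. Along with the constants implicit in $O$, $\Theta$ and $\asymp$, it depends only on the parameters $T,L,\lambda_0,\lambda_1$ fixed below, while $C_\eps$ may also depend on $\eps$. In Theorem~\ref{thm:main} and Sections~\ref{sec:examples} and~\ref{sec:neural}, constants may also depend on the fixed numbers $c$ and $\eps$. None of these constants depends on $d$.

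\section{The set-up and the main result}

Fix $T,L>0$ and $0<\lambda_0<\lambda_1$, and put $\kappa:=\lambda_1/\lambda_0$. Let $\cM_d$ be the class of models $(f,g)$ on $\Reals^d$ that satisfy the standing assumption of \citet{VR} with these parameters:

\begin{assumption}\label{as:main} For all $x,x'\in\Reals^d$:
\begin{enumerate}
\item $|f(x)-f(x')|\le L|x-x'|$ and $\|a(x)-a(x')\|\le L|x-x'|$;
\item $\lambda_0\Id\preceq a(x)\preceq\lambda_1\Id$.
\end{enumerate}
\end{assumption}

\noindent The law of $X$ and the minimum action depend on $g$ only through $a$, so we take $g=a^{1/2}$, which is Lipschitz. The generator is $\cL=\frac12\tr(a\nabla^2)+\langle f,\nabla\rangle$. For each $t>0$ the transition density $p_t(x,y)$ exists and is bounded and continuous \citep[Theorem~1.2]{MPZ}. We import no other fact about it. Eliminating the control gives $I_t(x,y)=\inf_\gamma\cA_t(\gamma)$, where $\gamma$ ranges over absolutely continuous paths from $x$ to $y$ and
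\begin{align*}
\cA_t(\gamma):=\frac12\int_0^t|\dot\gamma-f(\gamma)|^2_{a(\gamma)^{-1}}\dif r .
\end{align*}
When $f=0$ we have $I_T=\dist^2/(2T)$, where $\dist$ is the Riemannian distance of the metric $a^{-1}$.

Let $\bar p(x,y)$ denote the middle term of \eqref{eq:Sheu}, so that $\log\bar p=\log p_T+O(d)$. Define
\begin{align*}
K_+(d,c):=\sup_{\cM_d}\,\sup_{x,y}\ \frac{\bar p(x,y)}{e^{-cI_T(x,y)}},\qquad
K_-(d,c):=\sup_{\cM_d}\,\sup_{x,y}\ \frac{e^{-cI_T(x,y)}}{\bar p(x,y)} .
\end{align*}
The best prefactors for which \eqref{eq:Sheu} holds throughout $\cM_d$ are $k_2=K_+(d,c_2)$ and $k_1=1/K_-(d,c_1)$.

\begin{theorem}\label{thm:main} For fixed $c\ge0$, as $d\to\infty$,
\begin{align*}
\log K_+(d,c)&=\begin{cases}
\frac12(1-\kappa^{-1})\,d\log d+O(d), & c<1/\kappa,\\
\Theta(d^2), & 1/\kappa<c<1,\\
\infty, & c>1,
\end{cases}\\
\log K_-(d,c)&=\begin{cases}
\frac12(\kappa-1)\,d\log d+O(d),\quad & c>\kappa,\\
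\Theta(d^2), & 1<c<\kappa,\\
\infty, & c<1.
\end{cases}
\end{align*}
All the lower bounds on $K_\pm$ are attained by models with $f=0$ and smooth $a$.
\end{theorem}

\noindent The infinite cases come from $f=0$ and $a=\lambda_0\Id$, for which $\bar p=e^{-I_T}$. The upper bounds on $K_\pm$ are proved in Section~\ref{sec:bounds}, and the remaining lower bounds in Section~\ref{sec:examples}. At the threshold values of $c$ we claim only what follows by monotonicity.

\subsection{The role of the ellipticity ratio}

Let $J_T$ be the minimum action of the system $\dot x=f(x)+u$, which does not involve $g$. Ellipticity gives $J_T/\lambda_1\le I_T\le J_T/\lambda_0$. Hence $c_2I_T\le J_T/\lambda_1$ when $c_2\le1/\kappa$, and $c_1I_T\ge J_T/\lambda_0$ when $c_1\ge\kappa$. The thresholds $1/\kappa$ and $\kappa$ are therefore exactly the points at which the exponents in \eqref{eq:Sheu} begin to improve on those given by the ellipticity bounds alone. Theorem~\ref{thm:main} says that any fixed improvement, however small, raises the logarithm of the prefactor from order $d\log d$ to order $d^2$.

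\section{Upper and lower bounds on the transition density}\label{sec:bounds}

We first obtain the right prefactors with crude exponents, and then sharpen the exponents. Assumption~\ref{as:main} is in force throughout.

\subsection{Prefactors via Gaussian barriers}

Fix $y$. As in \citet{MPZ}, we work along the backward flow, and put $y_t:=\varphi_{-t}(y)$ and $z:=x-y_t$. In the variables $(t,z)$, the operator $\partial_t-\cL$ becomes
\begin{align*}
\cD=\partial_t-\tfrac12\tr(a\nabla^2)-\langle b,\nabla\rangle,\qquad a=a(y_t+z),\quad b=f(y_t+z)-f(y_t),\quad |b|\le L|z|.
\end{align*}
If $v$ is bounded and $C^{1,2}$ with $\cD v\ge0$ on $[t_0,t]\times\Reals^d$, then It\^o's formula gives $v(t,x-y_t)\ge\Exp\,v(t_0,X_{t-t_0}-y_{t_0})$. By the Chapman--Kolmogorov equation, such a supersolution stays above $p_t(\cdot,y)$ if it is above it at time $t_0>0$. The reverse statements hold for subsolutions.

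\begin{proposition}\label{prop:Gauss} For $0<t\le T$ and $z=x-\varphi_{-t}(y)$,
\begin{align*}
e^{-Cd}\,t^{-d/2}(1+td)^{-(\kappa-1)d/2}\,e^{-C|z|^2/t}\le p_t(x,y)\le e^{Cd}\,t^{-d/2}(1+td)^{(1-1/\kappa)d/2}\,e^{-|z|^2/(Ct)} .
\end{align*}
\end{proposition}

\begin{proof}
\emph{Step 1: times up to order $1/d$.} For small $h>0$, let
\begin{align*}
s:=t+h,\quad A:=a(y_t),\quad \Sigma:=h\,a(y)+\int_0^ta(y_r)\dif r,\quad \xi:=\Sigma^{-1}z,\quad m:=\frac s2\langle z,\xi\rangle .
\end{align*}
Since $\lambda_0s\,\Id\preceq\Sigma\preceq\lambda_1s\,\Id$, we have $m\asymp|z|^2$ and $|\xi|^2\asymp m/s^2$. Put $\omega(m):=\sqrt m/(1+\sqrt m)$, so that $\omega\asymp\min\{1,|z|\}$. By Assumption~\ref{as:main}, there is a constant $K>0$ with $(1+K\omega)^{-1}A\preceq a\preceq(1+K\omega)A$. The functions $\beta_\pm(m):=(1+2K\omega(m))^{\mp1}$ then satisfy
\begin{align}\label{eq:beta}
\beta_\pm\asymp1,\qquad m|\beta_\pm'|\le C\omega,\qquad C^{-1}\omega\,\Id\preceq\pm(A-\beta_\pm a)\preceq C\omega\,\Id .
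\end{align}
Let $\Gamma_\pm(m):=\int_0^m\beta_\pm$. For a constant $B$ to be chosen, define
\begin{align*}
v_\pm(t,z):=\det(2\pi\Sigma)^{-1/2}\exp\Big(-\frac{\Gamma_\pm(m)}{s}\pm Bd^{3/2}\sqrt s\Big).
\end{align*}
We drop the subscripts. Then $\nabla\log v=-\beta\xi$ and $\nabla^2\log v=-\beta\Sigma^{-1}-s\beta'\xi\xi^\tp$, which is continuous at $z=0$ by \eqref{eq:beta}. Using also $\partial_tm=m/s-\frac s2|\xi|_A^2$, we find
\begin{align*}
\frac{\cD v}{v}=\pm\frac{Bd^{3/2}}{2\sqrt s}+\frac{\Gamma-m\beta}{s^2}+\frac\beta2\langle\xi,(A-\beta a)\xi\rangle-\frac12\tr\big((A-\beta a)\Sigma^{-1}\big)+\frac{s\beta'}2|\xi|_a^2+\beta\langle b,\xi\rangle .
\end{align*}
The second term has the sign $\pm$, because $\beta_+$ decreases and $\beta_-$ increases. The last two terms are $O(\omega/s)$ and $O(m/s)$, and $m\le2\omega(1+m)$. Hence \eqref{eq:beta} gives
\begin{align*}
\pm\frac{\cD v_\pm}{v_\pm}\ge\frac{Bd^{3/2}}{2\sqrt s}+\omega\Big(\frac{m}{Cs^2}-\frac{C(d+m)}s\Big).
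\end{align*}
Fix this value of $C$. For $s\le s_0:=1/(2C^2)$, the bracket is at least $m/(2Cs^2)-Cd/s$. It can be negative only if $m\le2C^2sd$, and then $\omega\le C\sqrt{2sd}$. With $B:=3C^2$ we conclude that $\pm\cD v_\pm\ge0$ for $s\le s_0$.

Since $\Gamma_+\le m\le\Gamma_-$, the centered Gaussian density with covariance $h\,a(y)$ lies between $v_-(0,\cdot)$ and $v_+(0,\cdot)$. Its convolution with $p_t(x,\cdot)$, evaluated at $y$, therefore lies between $v_-(t,z)$ and $v_+(t,z)$. Letting $h\to0$, we obtain
\begin{align}\label{eq:short}
e^{-Cd}t^{-d/2}e^{-C|z|^2/t}\le p_t(x,y)\le e^{Cd}t^{-d/2}e^{-|z|^2/(Ct)},\qquad t\le t_0:=\frac{\min\{s_0/2,T\}}d .
\end{align}

\emph{Step 2: later times.} Here we use the Gaussian barriers familiar from the theory of Pucci's operators \citep{AT}. For $v=M(t)e^{-|z|^2/(2\sigma(t))}$,
\begin{align}\label{eq:iso}
\frac{\cD v}v=\frac{\dot M}M+\frac{\tr a}{2\sigma}+\frac{\dot\sigma|z|^2-|z|_a^2+2\sigma\langle b,z\rangle}{2\sigma^2}.
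\end{align}
This is nonnegative if $\dot\sigma=\lambda_1+2L\sigma$ and $M\propto\sigma^{-d/(2\kappa)}e^{Ltd/\kappa}$. It is nonpositive if $\dot\sigma=\lambda_0-2L\sigma$ and $M\propto\sigma^{-\kappa d/2}e^{-\kappa Ltd}$. Start these barriers at time $t_0$ from the two sides of \eqref{eq:short}. In both cases $\sigma(t)\asymp t$ on $[t_0,T]$. Thus $M(t)$ equals $e^{O(d)}t^{-d/2}$ times $(t/t_0)^{(1-1/\kappa)d/2}$ in the first case, and times $(t/t_0)^{-(\kappa-1)d/2}$ in the second. Finally, $t/t_0\asymp1+td$.
\end{proof}

\subsection{Exponents via feedback tracking}

We next compare the diffusion with controlled trajectories at a spatial resolution $\eta\in(0,\sqrt d]$. Put
\begin{align*}
R:=d^2/\eta^2\ge\max\{d,\eta^2\},\qquad \theta:=\min\{\kappa,\,1+3L\eta/\lambda_0\}.
\end{align*}
Then $a(x)^{-1}\preceq\theta\,a(x')^{-1}$ whenever $|x-x'|\le3\eta$. A finer resolution brings the distortion $\theta$ closer to $1$, but increases the tracking cost $R$. The following lemma is a nonasymptotic form of the Freidlin--Wentzell estimates. Its second part uses a barrier in a moving ball, in the manner of \citet{KS}.

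\begin{lemma}\label{lm:track} Let $0<\eps<1/2$, $T/2\le t\le T$, $X_0=x$ and $|y'-y|\le\eta$. Then
\begin{align}
\Prob(|X_t-y|\le\eta)&\le\exp\Big(-\frac{1-2\eps}\theta I_t(x,y)+C_\eps R\Big),\label{eq:track_up}\\
\Prob(|X_t-y'|\le\eps\eta)&\ge\exp\Big(-\frac\theta{1-\eps}I_t(x,y)-C_\eps R\Big).\label{eq:track_low}
\end{align}
\end{lemma}

\begin{proof}
Let $N:=2/\eps$ and $\delta:=\eps\eta$, and define $\Phi(z):=-N\log(1-|z|^2/\delta^2)$ for $|z|<\delta$. Then
\begin{align*}
\nabla\Phi=\frac{2Nz}{\delta^2-|z|^2},\qquad \nabla^2\Phi=\frac{2N\,\Id}{\delta^2-|z|^2}+\frac{\nabla\Phi\,\nabla\Phi^\tp}N,\qquad \frac{2N}{\delta^2-|z|^2}\le\frac{2N}{\delta^2}+\frac{|\nabla\Phi|}\delta .
\end{align*}
For any $\lambda_0\Id\preceq a\preceq\lambda_1\Id$ and any vector $b$, it follows by Young's inequality that
\begin{align}
\tfrac12\tr(a\nabla^2\Phi)+\langle b,\nabla\Phi\rangle&\le\frac\eps4|\nabla\Phi|_a^2+\frac{N\lambda_1d}{\delta^2}+\Big(\frac{\lambda_1d}{2\delta}+|b|\Big)|\nabla\Phi|\nonumber\\
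&\le\frac\eps2|\nabla\Phi|_a^2+C_\eps(R+|b|^2).\label{eq:barrier}
\end{align}

To prove \eqref{eq:track_up}, define the tracking error $Z$, up to its exit from the ball $|z|<\delta$, by
\begin{align*}
\mathrm{d}Z_r=-a(X_r)\nabla\Phi(Z_r)\dif r+g(X_r)\dif W_r,\qquad Z_0=0 .
\end{align*}
Let $\cE_r:=\frac12\int_0^r|\nabla\Phi(Z)|^2_{a(X)}$ and $Y_r:=\int_0^r\langle\nabla\Phi(Z),g(X)\dif W\rangle$. The quadratic variation of $Y$ is $2\cE$. It\^o's formula and \eqref{eq:barrier} give
\begin{align*}
\Phi(Z_r)+(1-\eps)\cE_r\le Y_r-\cE_r+C_\eps R,\qquad r\le t.
\end{align*}
Stop when $\Phi(Z)$ first reaches a level $j$. The stopped process $e^{Y-\cE}$ has mean one, so this happens by time $t$ with probability at most $e^{C_\eps R-j}$. Letting $j\to\infty$, we see that $Z$ stays in the ball, and Fatou's lemma gives $\Exp\,e^{(1-\eps)\cE_t}\le e^{C_\eps R}$.

On the event $|X_t-y|\le\eta$, consider the path $\gamma(r):=X_r-Z_r+\frac rt(y-X_t+Z_t)$. It is $C^1$, joins $x$ to $y$, and stays within $3\eta$ of $X$. Moreover, $\dot\gamma-f(\gamma)$ differs from $a(X)\nabla\Phi(Z)$ by at most $C\eta$. Thus $I_t(x,y)\le\cA_t(\gamma)\le(1+\eps)\theta\,\cE_t+C_\eps\eta^2$ on this event, and Markov's inequality yields \eqref{eq:track_up}.

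To prove \eqref{eq:track_low}, take any path $\gamma$ of finite action from $x$ to $y$, and put $\nu:=\dot\gamma-f(\gamma)$. This time let $Z_r:=X_r-\gamma(r)-\frac rt(y'-y)$. Then $\mathrm{d}Z=(b-\nu)\dif r+g(X)\dif W$, where $b:=f(X)-f(\gamma)-(y'-y)/t$. When $|Z|<\delta$, we have $|X-\gamma|\le2\eta$ and $|b|\le C\eta$. The function $e^{-\Phi}$, extended by zero, is $C^2$ because $N>2$. The drift of $e^{-\Phi(Z)}$ vanishes outside the ball. Inside, by \eqref{eq:barrier}, it is at least
\begin{align*}
e^{-\Phi}\Big(\frac{1-\eps}2|\nabla\Phi|^2_{a(X)}+\langle\nu,\nabla\Phi\rangle-C_\eps R\Big)\ge-e^{-\Phi}\Big(\frac\theta{2(1-\eps)}|\nu|^2_{a(\gamma)^{-1}}+C_\eps R\Big).
\end{align*}
Hence $\exp\big(-\Phi(Z_r)+\frac\theta{1-\eps}\cA_r(\gamma)+C_\eps Rr\big)$ is a bounded submartingale that starts at $1$. Since $e^{-\Phi}\le\mathbf 1_{\{|z|<\delta\}}$, taking expectations and optimizing over $\gamma$ gives \eqref{eq:track_low}.
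\end{proof}

\begin{proposition}\label{prop:action} For all $d\ge1$, $0<\eps<1/2$, $0<\eta\le\sqrt d$ and $x,y\in\Reals^d$,
\begin{align*}
\log p_T(x,y)&\le-\frac{1-\eps}\theta\,I_T(x,y)+\frac{1-\kappa^{-1}}2\,d\log d+C_\eps\frac{d^2}{\eta^2},\\
\log p_T(x,y)&\ge-(1+\eps)\theta\,I_T(x,y)-\frac{\kappa-1}2\,d\log d-C_\eps\frac{d^2}{\eta^2}.
\end{align*}
\end{proposition}

\begin{proof}
Write $I:=I_T(x,y)$ and $s:=\eta^2/(C_0(I+d))$, where $C_0\ge2/T$ is a large constant independent of $\eps$. Then $s\le T/2$. We apply Proposition~\ref{prop:Gauss} inside the identity $p_T(x,y)=\Exp\,p_s(X_{T-s},y)$. From above, this gives
\begin{align*}
p_T(x,y)\le e^{Cd}s^{-d/2}d^{(1-1/\kappa)d/2}\Big(\Prob(|X_{T-s}-y_s|\le\eta)+e^{-\eta^2/(Cs)}\Big).
\end{align*}
The last exponential is at most $e^{-I}$ if $C_0$ is large. The probability is bounded by \eqref{eq:track_up}, and $I_{T-s}(x,y_s)\ge I$ because the zero control carries $y_s$ to $y$ in time $s$. Also,
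\begin{align*}
s^{-d/2}=(C_0d/\eta^2)^{d/2}(1+I/d)^{d/2}\le e^{C_\eps R+\eps I}.
\end{align*}
This proves the upper bound with $C\eps$ in place of $\eps$.

For the lower bound, take a path $\gamma$ from $x$ to $y$ with $\cA_T(\gamma)\le I+d$. The inequalities of Gr\"onwall and Cauchy--Schwarz give $|\gamma(T-s)-y_s|\le e^{LT}\sqrt{2\lambda_1s(I+d)}$, which is at most $\eta$ if $C_0$ is large. We may thus apply \eqref{eq:track_low} to the pair of points $\gamma(T-s)$ and $y_s$:
\begin{align*}
p_T(x,y)&\ge e^{-Cd}d^{-(\kappa-1)d/2}e^{-C\eps^2\eta^2/s}\,\Prob(|X_{T-s}-y_s|\le\eps\eta)\\
&\ge d^{-(\kappa-1)d/2}\exp\Big(-\Big(CC_0\eps^2+\frac\theta{1-\eps}\Big)(I+d)-C_\eps R\Big).
\end{align*}
This is the lower bound with $C\eps$ in place of $\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\noindent The choice $\eta=\sqrt d$ gives the upper bounds of Theorem~\ref{thm:main} for $c<1/\kappa$ and for $c>\kappa$. Choosing $\eta$ to be a small constant makes $\theta$ as close to $1$ as we wish, and gives the upper bounds $O(d^2)$.

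\section{Three extremal models}\label{sec:examples}

In this section $f=0$ and $X_0=0$, and we put $\ell:=2\lambda_1/L$.

\subsection{Example: radial anisotropy}

The first model is a smoothed version of the matrix field of \citet{GS}.

\begin{proposition}\label{prop:radial} Let $\{\lambda,\lambda'\}=\{\lambda_0,\lambda_1\}$ and $a(x):=\lambda\,\Id+(\lambda'-\lambda)\,xx^\tp/(\ell^2+|x|^2)$. This model belongs to $\cM_d$, and
\begin{align*}
\log p_T(0,0)=\tfrac12(1-\lambda/\lambda')\,d\log d+O(d).
\end{align*}
\end{proposition}

\begin{proof}
The map $x\mapsto x/\sqrt{\ell^2+|x|^2}$ is $1/\ell$-Lipschitz with values in the unit ball, so Assumption~\ref{as:main} holds. Moreover, $|\tr a-\lambda d|\le\lambda_1$ and $\big||x|_{a(x)}^2-\lambda'|x|^2\big|\le\lambda_1\ell^2$. In \eqref{eq:iso}, take $y=0$, $\dot\sigma=\lambda'$ and $M\propto\sigma^{-\lambda d/(2\lambda')}$, starting at time $t_0$ from either side of \eqref{eq:short}. Then $|\cD v|\le Cv/t^2$ on $[t_0,T]$, so $v\exp(\pm\int_{t_0}^tCr^{-2}\dif r)$ are a supersolution and a subsolution. The integral is at most $C/t_0=O(d)$. Therefore $p_T(0,0)=e^{O(d)}t_0^{-d/2}(T/t_0)^{-\lambda d/(2\lambda')}$, and $t_0\asymp1/d$.
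\end{proof}

\noindent Since $I_T(0,0)=0$, the two choices of $(\lambda,\lambda')$ give the lower bounds of order $d\log d$ in Theorem~\ref{thm:main}. They hold for every $c$, even one that depends on $d$.

\subsection{Example: a channel that only the control system can follow}

From now on, $n:=d-1$ and $x=(x_0,z)\in\Reals\times\Reals^n$. We write $e_0$ for the first basis vector and $X^0$ for the first coordinate of $X$. In the next model, the noise in the direction $e_0$ is strong only near the $x_0$-axis. A controlled trajectory can run along the axis, but the transverse noise expels the diffusion from it.

\begin{proposition}\label{prop:straight} If $0<c<\kappa$, then $\log K_-(d,c)\ge d^2/C$ for all large $d$.
\end{proposition}

\begin{proof}
Let $r(z):=\sqrt{\ell^2+|z|^2}$ and $a(x):=\lambda_0\Id+(\lambda_1-\lambda_0)\frac{\ell}{r(z)}e_0e_0^\tp$, which satisfies Assumption~\ref{as:main}. Choose $\eps>0$ with $1+\eps^2<\kappa/c$. Put $q:=\eps(n-1)/(\kappa\ell)$ and $V(x):=\exp(qx_0-\eps q\,r(z))$. Since $|\nabla r|\le1$ and $\Delta r\ge(n-1)/r$,
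\begin{align*}
\frac{\cL V}V\le\frac{(1+\eps^2)\lambda_0q^2}2+\frac q{2r}\big(q\lambda_1\ell-\eps\lambda_0(n-1)\big)=\frac{(1+\eps^2)\lambda_0q^2}2 .
\end{align*}
As $V>0$ and $V(0)\le1$, it follows that $\log\Exp V(X_T)\le(1+\eps^2)\lambda_0q^2T/2$.

Now let $D:=q\lambda_1T/c$. For $y$ in the unit cube centered at $De_0$, we have $\log V(y)\ge qD-O(d^{3/2})$ and $\dist(0,y)\le D/\sqrt{\lambda_1}+\sqrt{d/\lambda_0}$. Integrating over this cube and using the definition of $K_-$ gives
\begin{align*}
\log\Exp V(X_T)+\log K_-(d,c)\ge qD-\frac{cD^2}{2\lambda_1T}-O(d^{3/2})=\frac{\lambda_1q^2T}{2c}-O(d^{3/2}).
\end{align*}
Hence $\log K_-(d,c)\ge\frac12\lambda_0q^2T(\kappa/c-1-\eps^2)-O(d^{3/2})$, and $q\asymp d$.
\end{proof}

\subsection{Example: a channel that only the diffusion can follow}

For $K_+$ we need the opposite effect. The channel of strong noise will wind so sharply that a controlled trajectory gains almost nothing from it, while the It\^o term carries the diffusion around the bends. This requires a transverse coordinate $\psi$ whose It\^o term can be made a large multiple of $n$, with either sign, by a small perturbation of $a$. The perturbation must have a Lipschitz constant independent of $n$. We obtain $\psi$ from a random wave of the kind introduced by \citet{Berry}.

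\begin{lemma}\label{lm:wave} For every $M>0$ there is $\rho\ge1$ with the following property. For all large $n$ there is a smooth $\psi:\Reals^n\to\Reals$ such that $|\psi(0)|\le n^{-1/4}$, $\Delta\psi=-\rho^2n\psi$, and, with $H:=\rho^{-1}\nabla^2\psi$,
\begin{align*}
|\nabla\psi(z)|\le1,\qquad\|H(z)\|\le1,\qquad\|H(z)-H(z')\|\le\rho|z-z'|,\qquad\tr\big(H(z)\nabla^2\psi(z)\big)\ge Mn
\end{align*}
whenever $|z|,|z'|\le2$.
\end{lemma}

\begin{proof}
In this proof $C$ is an absolute constant. We use two facts about centered Gaussian processes \citep[Chapter~2]{Adler}. The expected supremum is monotone in the $L^2$ norms of the increments (Sudakov--Fernique). If all variances are at most $\sigma^2$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$ (Borell--TIS).

With independent standard Gaussians $G_\xi,G'_\xi$, define
\begin{align*}
\Psi(z):=\frac1{\sqrt{n2^n}}\sum_{\xi\in\{\pm1\}^n}\big(G_\xi\cos\langle\xi,z\rangle+G'_\xi\sin\langle\xi,z\rangle\big).
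\end{align*}
Then $\Delta\Psi=-n\Psi$. Since $\Psi(0)$ has variance $1/n$, we have $|\Psi(0)|\le n^{-1/4}$ with probability $1-o(1)$.

Fix $j\in\{1,2,3\}$. For $\tau=(z,v_1,\dots,v_j)$ with all $|v_i|\le1$, let $Y_\tau:=\nabla^j\Psi(z)[v_1,\dots,v_j]$. For $\xi$ uniform on $\{\pm1\}^n$,
\begin{align*}
\Exp|Y_\tau-Y_{\tau'}|^2=\frac1n\Exp_\xi\Big|e^{\mathrm i\langle\xi,z\rangle}\prod_{i}\langle\xi,v_i\rangle-e^{\mathrm i\langle\xi,z'\rangle}\prod_i\langle\xi,v'_i\rangle\Big|^2\le\frac Cn|\tau-\tau'|^2 .
\end{align*}
Here we changed one factor at a time and used the inequalities of H\"older and Khintchine. In the same way, $\Exp Y_\tau^2\le C/n$. Compare $Y_\tau$ with $\sqrt{C/n}\,\langle G,\tau\rangle$, where $G$ is a standard Gaussian vector. This shows that $\Exp\sup Y_\tau\le C$ when $z$ ranges over any unit ball. The ball $|z|\le2\rho$ is covered by $(5\rho)^n$ unit balls. By Borell--TIS and a union bound, with probability $1-o(1)$,
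\begin{align}\label{eq:derivs}
|\nabla^j\Psi(z)[v_1,\dots,v_j]|\le B:=C\sqrt{\log(5\rho)}\qquad\text{for all }|z|\le2\rho,\ |v_i|\le1,\ j=1,2,3 .
\end{align}
We may assume that $B\ge1$.

At a fixed $z$, the entries $\partial_i\partial_l\Psi(z)$ with $i<l$ are independent Gaussians of variance $1/n$. The bound $\Prob(\chi^2_m\le m/2)\le e^{-m/16}$ shows that $\|\nabla^2\Psi(z)\|_{\rm F}\ge\sqrt n/2$, except with probability $e^{-n(n-1)/32}$. With probability $1-o(1)$, this holds at all points of a $1/(4B)$-net of the ball $|z|\le2\rho$, since there is such a net of size at most $(17\rho B)^n$. By \eqref{eq:derivs}, $\nabla^2\Psi$ is $B\sqrt n$-Lipschitz on the ball in the Frobenius norm. Hence $\|\nabla^2\Psi\|_{\rm F}\ge\sqrt n/4$ on the whole ball.

Take a realization with all these properties, and set $\psi(z):=\Psi(\rho z)/(\rho B)$. Then $H(z)=\nabla^2\Psi(\rho z)/B$, and the first three inequalities follow from \eqref{eq:derivs}. Finally, $\tr(H\nabla^2\psi)=\rho\|H\|_{\rm F}^2\ge\rho n/(16B^2)$. This is at least $Mn$ if $\rho$ is large enough, because $\rho/\log(5\rho)\to\infty$.
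\end{proof}

\begin{proposition}\label{prop:winding} If $c>1/\kappa$, then $\log K_+(d,c)\ge d^2/C$ for all large $d$.
\end{proposition}

\begin{proof}
For driftless models, replacing $(a,T,x,y)$ by $(a(\cdot/b),b^2T,bx,by)$ leaves $\bar p$ and $I_T$ unchanged and divides the Lipschitz constant by $b$. It therefore suffices to construct $a$ with a Lipschitz constant bounded independently of $d$ and $T$, and to prove, for each fixed $T$, that
\begin{align*}
K:=\sup_y\,\bar p(0,y)e^{cI_T(0,y)}\ge e^{d^2/C}\qquad\text{for all large }d.
\end{align*}

\emph{Step 1: the model.} The parameters are chosen in the following order, and none of them depends on $n$ or $T$. First take $0<\eps<\min\{1,(\lambda_1-\lambda_0)/8\}$ such that
\begin{align}\label{eq:gap}
\mu:=\lambda_1-4\eps>\frac{\lambda_0}{c(1-\eps)^3}.
\end{align}
Next take $k\ge2\sqrt\kappa$ so large that $k|\cos(\cdot)|\ge\sqrt\kappa$ on at least a fraction $1-\eps/2$ of each period. Put
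\begin{align*}
C_1:=4\lambda_1+2\lambda_1^2k/\eps,\qquad M:=4(C_1+1)/\eps,
\end{align*}
and let $\rho$ be given by Lemma~\ref{lm:wave}. Finally, put $P:=\pi/(k\rho^2)$ and $w:=\eps P/8\le\rho^{-2}$.

For large $n$, take $\psi$ and $H$ from the lemma, and define
\begin{align*}
\zeta(x_0):=\rho^{-2}\sin(k\rho^2x_0),\qquad u(x):=\frac{\psi(z)-\zeta(x_0)}w,\qquad U_j:=\{x:|z|\le j,\ |u(x)|\le j\},\quad j=1,2 .
\end{align*}
The set $U_1$ is the channel. Let $\chi(x):=\chi_0(|z|)\chi_0(|u(x)|)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and vanishes on $[3/2,\infty)$. Set
\begin{align*}
a:=(1-\chi)\lambda_0\Id+\chi\hat a,\qquad \hat a(x):=\mu\,\Id-\eps\begin{pmatrix}0&z^\tp\\ z&u(x)H(z)\end{pmatrix}.
\end{align*}
On $U_2$ the block matrix has norm at most $4$, so $\lambda_0\Id\preceq a\preceq\lambda_1\Id$ everywhere. On $U_2$ we also have $|\nabla u|\le(1+k)/w$, and $H$ is $\rho$-Lipschitz. Thus $a$ is smooth, with a Lipschitz constant bounded independently of $n$.

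\emph{Step 2: the action.} We show that
\begin{align}\label{eq:dist}
\sqrt{\lambda_0}\,\dist(0,y)\ge(1-\eps)|y_0|-2P .
\end{align}
Call $\sqrt{\lambda_0}$ times the Riemannian length of a curve its cost. The cost equals the Euclidean length outside $U_2$, and is at least $\kappa^{-1/2}$ times the Euclidean length everywhere. The set $\{|\zeta'|\ge\sqrt\kappa\}$ consists of disjoint intervals $J$, centered at the multiples of $P$, of length $|J|\ge(1-\eps/2)P$.

Consider an arc in a slab $J\times\Reals^n$ that joins its two faces. If it misses $U_2$, it costs at least $|J|$. Otherwise, let $(x_0',z')$ and $(x_0'',z'')$ be its first and last points in $U_2$, and put $h:=|x_0''-x_0'|$. The parts before the first point and after the last cost at least $|J|-h$ together. Since $\psi$ is $1$-Lipschitz on the ball $|z|\le2$,
\begin{align*}
|z''-z'|\ge|\psi(z'')-\psi(z')|\ge|\zeta(x_0'')-\zeta(x_0')|-4w\ge\sqrt\kappa\,h-4w .
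\end{align*}
So the middle part costs at least $h-4w$. In either case the arc costs at least $|J|-4w\ge(1-\eps)P$. A curve from $0$ to $y$ contains at least $|y_0|/P-2$ such arcs in distinct slabs, which proves \eqref{eq:dist}.

Let $q:=2\lambda_1n/\eps$. Using \eqref{eq:dist} and maximizing a quadratic in $\dist(0,y)$, we get
\begin{align*}
qy_0-(1-\eps)cI_T(0,y)\le\frac{\lambda_0q^2T}{2c(1-\eps)^3}+O(d)\qquad\text{for all }y.
\end{align*}
Also $I_T(0,y)\ge|y|^2/(2\lambda_1T)$, so $\int e^{-\eps cI_T(0,y)}\dif y\le e^{O(d)}$. By the definition of $K$,
\begin{align}\label{eq:mgf_up}
\log\Exp\,e^{qX^0_T}\le\log K+\frac{\lambda_0q^2T}{2c(1-\eps)^3}+O(d).
\end{align}

\emph{Step 3: the diffusion.} Let $\bQ$ be the probability measure with density $\exp\big(qX^0_T-\frac{q^2}2\int_0^Ta_{00}(X_t)\dif t\big)$. By Girsanov's theorem, $X$ has generator $\cL_q:=\cL+q\langle ae_0,\nabla\rangle$ under $\bQ$. We show that, under $\bQ$, it stays in $U_1$ with high probability. On $U_1$ we have $a=\hat a$ and $ae_0=(\mu,-\eps z)$. Therefore
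\begin{align*}
\cL_q|z|^2&\le\lambda_1n-2\eps q|z|^2=\lambda_1n(1-4|z|^2),\\
w\,\cL_qu&=-\frac\eps2\,u\tr(H\nabla^2\psi)+\Big[\frac\mu2\Delta\psi-\frac\mu2\zeta''-q\mu\zeta'-\eps q\langle z,\nabla\psi\rangle\Big].
\end{align*}
On $U_1$ we also have $|\psi|\le\rho^{-2}+w\le2\rho^{-2}$, so $|\Delta\psi|\le2n$. Once $n\ge k^2\rho^2$, the bracket is thus bounded in absolute value by
\begin{align*}
\lambda_1n+\tfrac12\lambda_1k^2\rho^2+2\lambda_1^2kn/\eps+2\lambda_1n\le C_1n .
\end{align*}
Since $Mn\le\tr(H\nabla^2\psi)\le\rho n$, the choice of $M$ gives $\cL_q(\pm u)\le-n/w$ at all points of $U_1$ where $\pm u\ge1/2$.

Consequently, each of the three functions $\phi\in\{|z|^2,u,-u\}$ satisfies, on $U_1$,
\begin{align*}
|\nabla\phi|\le C,\qquad\cL_q\phi\le Cn,\qquad\cL_q\phi\le-n/C\ \text{ wherever }\phi\ge1/2 .
\end{align*}
Moreover, $\phi(0)\le1/2$ for large $n$. Let $V:=\sum_\phi e^{\sqrt n(\phi-1)}$. For large $n$, the expression
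\begin{align*}
\cL_qe^{\sqrt n(\phi-1)}=e^{\sqrt n(\phi-1)}\Big(\sqrt n\,\cL_q\phi+\frac n2|\nabla\phi|_a^2\Big)
\end{align*}
is negative on $U_1\cap\{\phi\ge1/2\}$, and is at most $Cn^{3/2}e^{-\sqrt n/2}$ on the rest of $U_1$. On the boundary of $U_1$, one of the $\phi$ equals $1$, so $V\ge1$. By Dynkin's formula, the $\bQ$-probability of leaving $U_1$ by time $T$ is at most $(3+Cn^{3/2})e^{-\sqrt n/2}$, which is below $1/2$ for large $n$. Since $a_{00}=\mu$ on $U_1$,
\begin{align*}
\Exp\,e^{qX^0_T}=\Exp_\bQ\exp\Big(\frac{q^2}2\int_0^Ta_{00}(X_t)\dif t\Big)\ge\frac12e^{\mu q^2T/2}.
\end{align*}
Comparing with \eqref{eq:mgf_up}, we obtain
\begin{align*}
\log K\ge\frac{q^2T}2\Big(\mu-\frac{\lambda_0}{c(1-\eps)^3}\Big)-O(d).
\end{align*}
The claim follows from \eqref{eq:gap}, since $q\asymp d$.
\end{proof}

\noindent This completes the proof of Theorem~\ref{thm:main}. The models of Propositions~\ref{prop:radial} and~\ref{prop:straight} are $L$-Lipschitz in the Frobenius norm as well. Among the examples, only the last one relies on measuring the Lipschitz constant of $a$ in the spectral norm.

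\section{Consequences for function representation by neural SDEs}\label{sec:neural}

We now return to the two uses that \citet{VR} make of \eqref{eq:Sheu}. The first is to treat $I_T$ as the dominant contribution to $-\log p_T$. Theorem~\ref{thm:main} identifies the range in which Assumption~\ref{as:main} guarantees this.

\begin{corollary} For each $d$, choose a model in $\cM_d$ and points $x,y$ with $I^{(d)}:=I_T(x,y)>0$. Put $r_d:=-\log p_T(x,y)/I^{(d)}$.
\begin{enumerate}
\item If $I^{(d)}/d^2\to\infty$, then $r_d\to1$.
\item If $I^{(d)}/(d\log d)\to\infty$, then all limit points of $r_d$ lie in $[1/\kappa,\kappa]$.
\item For each $c\in(1/\kappa,1)$, there are choices with $I^{(d)}=\Theta(d^2)$ and $r_d\le c$ for all large $d$. For each $c\in(1,\kappa)$, there are choices with $I^{(d)}=\Theta(d^2)$ and $r_d\ge c$ for all large $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two claims follow from the upper bounds on $K_\pm$. For $c\in(1/\kappa,1)$, the lower bound on $K_+$ provides choices with $\log p_T+cI^{(d)}\ge d^2/C$, and hence $r_d\le c$. Comparing this inequality with the upper bound on $K_+(d,0)$ gives $I^{(d)}\ge d^2/C$. Comparing it with the upper bound on $K_+(d,c')$, for some $c'\in(c,1)$, gives $I^{(d)}\le Cd^2$. For $c\in(1,\kappa)$, start from $-\log p_T-cI^{(d)}\ge d^2/C$, and compare with $K_-(d,2\kappa)$ and with $K_-(d,c')$ for some $c'\in(1,c)$.
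\end{proof}

\noindent The endpoints that carry most of the probability in \eqref{eq:F} lie far below this range. Indeed, the path $\varphi_t(x)+\frac tT(y-\varphi_T(x))$ shows that $I_T(x,y)\le C|y-\varphi_T(x)|^2$, and Gr\"onwall's inequality then gives $\Exp\,I_T(x,X_T)=O(d)$.

The second use concerns the constant $V_\pi(F)=\int\operatorname{var}[\langle\alpha,X_T\rangle\,|\,X_0=x]\,\pi(\mathrm{d}x)$ in Maurey's approximation rate $V_\pi(F)/N$. With $S_T(f):=\int_0^T\operatorname{Lip}(\varphi_t)^2\dif t$, Theorem~4.1 of \citet{VR} reads
\begin{align}\label{eq:Maurey}
V_\pi(F)\le|\alpha|^2\cdot k_2\Big(\frac{\kappa S_T(f)}{c_2T}\Big)^{d/2}\cdot\Big(\frac{\lambda_1d}{c_2}S_T(f)+\int|\varphi_T|^2\dif\pi\Big).
\end{align}
This inequality is valid for every pair $(k_2,c_2)$ that satisfies \eqref{eq:Sheu}, and we can now say what it yields. Since $S_T(f)\le Te^{2LT}$, Theorem~\ref{thm:main} with $c_2=1/(2\kappa)$ bounds the middle factor by $d^{(1-1/\kappa)d/2}e^{O(d)}$ throughout $\cM_d$.

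No choice of constants does better in the worst case, even if they are tailored to the model. Take the model of Proposition~\ref{prop:radial} with $\lambda=\lambda_0$, for which $S_T(f)=T$. Any admissible pair has $k_2\ge\bar p(0,0)$. It also has $c_2\le1$, as we see by letting $|y|\to\infty$ in the lower bound of Proposition~\ref{prop:action} with small $\eps$ and $\eta$. The middle factor in \eqref{eq:Maurey} is therefore at least $d^{(1-1/\kappa)d/2}e^{-O(d)}$, although the drift is zero. For the same model, It\^o's isometry gives $V_\pi(F)\le\lambda_1T|\alpha|^2$. The superexponential loss thus comes from passing through the pointwise estimate \eqref{eq:Sheu}, and sharpening its constants cannot remove it.

\end{document}
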